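# A short convergence proof for a self-adaptive method for the split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Ma and Zhang stated a weak convergence theorem for a self-adaptive method for split variational inclusion problems that have a solution. As printed, the theorem has an exception: the iteration can freeze at a non-solution when its search direction vanishes. We prove weak convergence in every other case, under weaker conditions on the relaxation parameters. Changing one test in the step-size rule removes the exception. The proof takes about a page and rests on one monotonicity inequality and the Pythagorean theorem.

**Keywords.** Split variational inclusion problem; Projection and contraction method; Self-adaptive step-size; Weak convergence.

## 1. Introduction

A variational inclusion problem asks for a zero of a maximal monotone mapping $B$ on a real Hilbert space. For $\beta>0$, these zeros are the fixed points of the resolvent $J_\beta^B=(I+\beta B)^{-1}$, which is the basis of the proximal point method [1]. The split variational inclusion problem (SVIP) [2, 3] couples two such problems:

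$$\text{find } x^*\in H_1 \text{ with } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$

Here $B_i$ is maximal monotone on the real Hilbert space $H_i$, and $A:H_1\to H_2$ is bounded and linear.

Byrne, Censor, Gibali and Reich [3] studied the iteration

$$x_{n+1}=J_\beta^{B_1}\big(x_n-\gamma A^*(I-J_\beta^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2. \tag{1.2}$$

Later methods, such as those of Chuang [4] and of Thong, Dung and Cho [5], follow a step of this form by a correction of the projection and contraction type studied by He [6]. Xiong, Ma and Zhang [7] combined this correction with a step-size rule that does not require $\|A\|$. Rules of this kind appear, for example, in [8]. The main result of [7], Theorem 3.3 there, asserts that the iterates converge weakly to a solution whenever one exists.

That assertion is false as printed, as Example 3.4 below shows on the real line. The cause is a single degenerate event: the search direction $d_n$ vanishes while $x_n$ differs from the auxiliary point $y_n$. Assuming that (1.1) has a solution, and under parameter conditions that include those of [7], we prove the following.

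- The conclusion of [7, Theorem 3.3] holds if and only if this event never occurs. If it does occur, $y_n$ is an exact solution.
- If the step-size rule tests whether its denominator vanishes, instead of whether $d_n$ does, then the conclusion always holds.

The pattern of the proof is classical: separate the iterate from the solutions by a half-space, move towards that half-space, and finish with Opial's argument. See Solodov and Svaiter [9] and the general frameworks [10, 11, 12]. The proof is short for two reasons. The correction is the orthogonal projection of $x_n-y_n$ onto a line, so the Pythagorean theorem bounds its length at once. Also, $d_n$ splits into two resolvent residuals, so a single inequality gives both the separation and the location of the cluster points. Remark 3.6 compares this with earlier proofs and credits the ingredients.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

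**Definition 2.1.** A mapping $B:H\to2^H$ on a real Hilbert space is *monotone* if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Apart from basic Hilbert space theory, the main proof quotes only Minty's theorem [13]: if $B$ is maximal monotone and $\beta>0$, then $J_\beta^B$ is single-valued and defined on all of $H$. The following facts are standard. Part (iii) is a case of Browder's demiclosedness principle [14].

**Lemma 2.2.** *Let $B$ be maximal monotone, $\beta>0$, $J=J_\beta^B$ and $R=I-J$.*

(i) *$Ru=0$ if and only if $0\in Bu$.*

(ii) *For all $u,v\in H$,*

$$\langle Ju-Jv,Ru-Rv\rangle\ge0,\quad\text{that is,}\quad \langle u-v,Ru-Rv\rangle\ge\|Ru-Rv\|^2. \tag{2.1}$$

*In particular, $R$ is nonexpansive.*

(iii) *If $u_k\rightharpoonup w$ and $Ru_k\to0$, then $Rw=0$.*

*Proof.* Part (i) holds because $Ju=u$ means $u\in u+\beta Bu$. Since $Ru\in\beta B(Ju)$, (2.1) is the monotonicity of $B$. For (iii), put $u=u_k$ and $v=w$ in the second form of (2.1). In the limit, $0\ge\|Rw\|^2$. □

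## 3. Main Results

The following notation and assumptions are fixed throughout this section.

(i) $H_1,H_2,A,B_1,B_2$ are as in (1.1), and the solution set $\Omega$ of (1.1) is nonempty.

(ii) $\beta>0$, $J_i=J_\beta^{B_i}$, $R_i=I-J_i$ and $F=A^*R_2A$.

By Lemma 2.2, $F$ is $\|A\|^2$-Lipschitz and $\Omega=\{p: R_1p=0,\ R_2Ap=0\}$.

**Algorithm 3.1** ([7]). Choose $x_1\in H_1$, $\tau_1>0$, $\mu\in(0,1)$, $\alpha\in(0,2)$ and $\{\alpha_n\}\subset[0,1)$.

**Step 1.** Compute $y_n=J_1(x_n-\tau_nFx_n)$ and $e_n=x_n-y_n$.

**Step 2.** Compute $d_n=e_n-\tau_n(Fx_n-Fy_n)$ and $z_n=x_n-\alpha\eta_nd_n$. Here $\eta_n=\langle e_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise.

**Step 3.** Compute $x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n$, and update the step-size by the *original rule*

$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\dfrac{\mu\|e_n\|}{\|Fx_n-Fy_n\|}\Big\},& d_n\ne0,\\ \tau_n,& d_n=0.\end{cases} \tag{3.1}$$

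If $d_n\ne0$ and $Fx_n=Fy_n$, the quotient has a positive numerator and is read as $+\infty$.

The *corrected rule* is (3.1) with the cases $d_n\neq0$ and $d_n=0$ replaced by $Fx_n\ne Fy_n$ and $Fx_n=Fy_n$. The two rules give the same $\tau_{n+1}$ unless $d_n=0$ and $e_n\ne0$.

**Lemma 3.2.** *Under the corrected rule, $\{\tau_n\}$ is non-increasing with a limit $\tau>0$. For each $q\in(\mu,1)$ there is $N$ such that*

$$\|e_n-d_n\|\le q\|e_n\|,\qquad n\ge N. \tag{3.2}$$

*Proof.* If $A=0$, then $\tau_n$ is constant. Otherwise, each quotient in the rule is at least $\mu/\|A\|^2$, so $\tau_n\ge\tau_{n+1}\ge\min\{\tau_1,\mu/\|A\|^2\}$. In both cases $\tau_n/\tau_{n+1}\to1$. The rule also gives

$$\|e_n-d_n\|=\tau_n\|Fx_n-Fy_n\|\le\mu\frac{\tau_n}{\tau_{n+1}}\|e_n\|,$$

and (3.2) follows. □

**Theorem 3.3.** *Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 3.1, with $\Omega\neq\emptyset$ and $\limsup_n\alpha_n<1$.*

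(a) *Under the corrected rule, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $\Omega$.*

(b) *Under the original rule, the same holds unless $d_m=0$ and $x_m\ne y_m$ for some $m$. In that case $x_n=x_m\notin\Omega$ and $y_n=y_m\in\Omega$ for all $n\ge m$.*

The hypotheses of [7] are $\alpha\in(1,2)$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, so they are covered.

*Proof.* Steps 1–3 prove (a), and Step 4 proves (b).

**Step 1. Separation.** Put

$$u_n=x_n-\tau_nFx_n,\qquad a_n=R_1u_n=u_n-y_n,\qquad b_n=R_2Ay_n.$$

Then $d_n=a_n+\tau_nA^*b_n$. Let $p\in\Omega$. Apply the first form of (2.1) to $R_1$ at $u_n,p$, and the second form to $R_2$ at $Ay_n,Ap$. Under either rule, this gives

$$\langle y_n-p,d_n\rangle=\langle y_n-p,a_n\rangle+\tau_n\langle Ay_n-Ap,b_n\rangle\ge\tau_n\|b_n\|^2. \tag{3.3}$$

**Step 2. Descent.** Take $q$ and $N$ from Lemma 3.2, and let $n\ge N$. We have $x_{n+1}=x_n-\lambda_nv_n$, where $\lambda_n=\alpha(1-\alpha_n)\in(0,\alpha]$ and $v_n=\eta_nd_n$.

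The vector $v_n$ is the orthogonal projection of $e_n$ onto $\mathbb Rd_n$, even when $d_n=0$. It is therefore at least as close to $e_n$ as $d_n$ is. By the Pythagorean theorem and (3.2),

$$\langle e_n,v_n\rangle=\|v_n\|^2=\|e_n\|^2-\|e_n-v_n\|^2\ge(1-q^2)\|e_n\|^2.$$

Squaring (3.2) gives $2\langle e_n,d_n\rangle\ge\|d_n\|^2$, so $\eta_n\ge0$. Hence (3.3) yields $\langle x_n-p,v_n\rangle\ge\langle e_n,v_n\rangle=\|v_n\|^2$, and

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-\lambda_n(2-\lambda_n)\|v_n\|^2\\&\le\|x_n-p\|^2-\lambda_n(2-\alpha)(1-q^2)\|e_n\|^2.\end{aligned} \tag{3.4}$$

Thus $\|x_n-p\|$ converges for every $p\in\Omega$. Since $\liminf_n\lambda_n>0$, we also have $e_n\to0$. In particular, $\{x_n\}$ and $\{y_n\}$ are bounded.

**Step 3. Passage to the limit.** By (3.2), $d_n\to0$. Then (3.3) and $\tau_n\ge\tau>0$ give $b_n\to0$, so $a_n=d_n-\tau_nA^*b_n\to0$.

Suppose that $x_n\rightharpoonup w$ along a subsequence. Along it, $u_n=x_n-e_n+a_n\rightharpoonup w$ and $Ay_n\rightharpoonup Aw$. Since $R_1u_n=a_n\to0$ and $R_2Ay_n=b_n\to0$, Lemma 2.2(iii) shows that $w\in\Omega$.

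We finish with Opial's argument [15]. If $w$ and $w'$ are two such limits, then

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges by Step 2. Evaluating its limit along the two subsequences gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, so $w=w'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $\Omega$, and $y_n=x_n-e_n$ has the same weak limit.

**Step 4. The original rule.** If there is no $m$ with $d_m=0$ and $x_m\ne y_m$, the two rules generate the same sequences, and (a) applies.

If there is such an $m$, then $x_{m+1}=x_m$ and $\tau_{m+1}=\tau_m$, so the iteration is constant from $m$ on. By (3.3), $b_m=0$, and hence $a_m=0$. Thus $u_m=y_m$, $R_1y_m=0$ and $R_2Ay_m=0$, so $y_m\in\Omega$. Finally, $x_m\in\Omega$ would give $Fx_m=0$ and $y_m=J_1x_m=x_m$, which is excluded. □

**Example 3.4.** The exception in (b) does occur. Take $H_1=H_2=\mathbb R$, $A=I$ and $B_1=0$, and let $B_2$ be the normal cone mapping of $(-\infty,0]$. Then $J_1=I$, $Fx=\max\{x,0\}$ and $\Omega=(-\infty,0]$. For $x_1=1$ and any $\tau_1\ge1$,

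$$y_1=1-\tau_1\le0,\qquad d_1=\tau_1-\tau_1(1-0)=0.$$

Under the original rule, $x_n=1\notin\Omega$ for all $n$, whatever $\beta,\mu,\alpha$ and $\{\alpha_n\}$ are.

**Remark 3.5.** (i) The exception cannot occur if $\tau_1\|A\|^2<1$, because $d_m=0$ implies $\|e_m\|\le\tau_1\|A\|^2\|e_m\|$. Example 3.4 shows that this threshold is sharp.

(ii) The proof in [7] uses the inequality $\tau_{n+1}\|Fx_n-Fy_n\|\le\mu\|e_n\|$ for every $n$; see [7, (3.2)]. The corrected rule guarantees it, while the original rule violates it exactly in the exceptional case. So part (a) is the statement which that proof aims at.

(iii) The restriction $n\ge N$ in (3.4) is needed, although [7, (3.3)] asserts descent for all $n$. In Example 3.4, replace $(-\infty,0]$ by $\{0\}$ and take $\tau_1=2$. Then $\Omega=\{0\}$, $\eta_1=-1$ and $z_1=1-2\alpha$, so $|z_1|>|x_1|$ for $\alpha>1$.

**Remark 3.6.** The argument is shorter than the closest earlier ones in two places.

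*The length of the correction.* In [7, (3.13)–(3.17)], one bounds $\langle e_n,d_n\rangle$ from below, $\|d_n\|$ from above and $\eta_n$ from below, and then recombines the bounds. The recent proofs in [12, Theorem 3.5] and [16, Lemma 7] also estimate a numerator and a denominator separately. Here one Pythagorean identity does this work, with no separate case for $d_n=0$. It gives the factor $1-q^2$, where the two separate estimates give $(1-q)^2/(1+q)^2$.

*The cluster points.* In [7, (3.20)–(3.23)], the residuals are transferred to $x_n$ by further estimates. Here they are used at $u_n$ and $Ay_n$, where they arise. The general theorems [11, Theorem 4.2] and [12, Theorem 3.5] instead use the closedness of the graph of a fixed maximal monotone operator. To apply them, one would have to show that a sum such as $\beta B_1+\tau F$ is maximal monotone with zero set $\Omega$. One would also have to deal with the fact that $d_n\in(\beta B_1+\tau_nF)y_n$ involves an operator that changes with $n$. Neither task arises above.

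The individual ingredients are not new. Inequality (3.3) is [7, (3.5)], reproved here. Condition (3.2) is a relative error criterion of the kind introduced by Solodov and Svaiter [9], and we recall its interpretation as a bound on an angle, which underlies Step 2, from their work. The inequality $2\langle e_n,d_n\rangle\ge\|d_n\|^2$ is familiar from projection and contraction methods; see [17]. The contribution of this note is the shorter assembly of these ideas and the exact determination of when the theorem of [7] holds.

## 4. Applications

Both applications considered in [7] follow. In this section, Algorithm 3.1 is run with the corrected rule and with $\limsup_n\alpha_n<1$. Under the original rule, the alternative in Theorem 3.3(b) applies instead.

### 4.1. The split minimization problem

Let $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The problem is to find a minimizer $x^*$ of $f$ such that $Ax^*$ minimizes $g$.

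**Theorem 4.1.** *If this problem has a solution, then the sequence $\{x_n\}$ generated with $J_1=\operatorname{prox}_{\beta f}$ and $J_2=\operatorname{prox}_{\beta g}$ converges weakly to a solution.*

*Proof.* The subdifferentials $\partial f$ and $\partial g$ are maximal monotone, their zeros are the minimizers of $f$ and $g$, and their resolvents are the stated proximal mappings [18]. Apply Theorem 3.3(a). □

### 4.2. The split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, with metric projections $P_C$ and $P_Q$. The problem, introduced in [19], is to find $x^*\in C$ with $Ax^*\in Q$.

**Theorem 4.2.** *If this problem has a solution, then the sequence $\{x_n\}$ generated with $J_1=P_C$ and $J_2=P_Q$ converges weakly to a solution.*

*Proof.* Apply Theorem 4.1 to the indicator functions of $C$ and $Q$. □
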